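# Rate-Optimal Forecasting of Stationary Renewal Processes at Many Future Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

From $n$ observations, the next symbol of a stationary binary renewal process can be predicted with minimax Kullback–Leibler (KL) risk $\Theta(n^{-1/2})$. We ask for the risk of jointly forecasting the symbols at an arbitrary set $S$ of future dates. The answer is governed by the sum $W$ of the lead times. If $|S|=r$, $\max S=k$, and $n\ge kr$, an explicit forecast has risk $O(\sqrt{W/n})$ for every finite-mean gap law and can be evaluated in $O(nr)$ arithmetic operations. This is optimal up to absolute constants for windows of consecutive dates and for schedules with nondecreasing spacings. It is optimal up to $O(\log 2k)$ for every schedule. Thus the *squares* of the single-date risks add. In particular, a window of width $r$ ending at lead time $k$ can be forecast with vanishing risk exactly when $kr=o(n)$. The constant-factor law has arithmetic exceptions: increasing the common difference of an $r$-term progression by one can raise its risk by a factor of order $\sqrt r$.

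## 1 Introduction

Han, Jiang, and Wu [9] determined the one-step prediction rate for stationary renewal processes, and [2, 12] attained it in polynomial time. These results concern the hazard at the current age. A more distant forecast also depends on the renewals that occur before its target date, and a joint forecast must describe the dependence between several dates. We ask how the minimax risk depends on the dates chosen.

Iterating an optimal one-step predictor gives risk $O(k/\sqrt n)$ for any set of dates among the next $k$. This bound ignores the set, and it stops vanishing at $k\asymp\sqrt n$. We show that the relevant quantity is the sum of the lead times.

**Contributions.**

- We construct a forecast with risk $O(\sqrt{W/n})$, where $W=\sum_{s\in S}s$. It needs no mixing, tail, or known-mean assumption.
- We prove matching lower bounds for windows and for schedules with nondecreasing spacings. For all other schedules the bounds agree within one logarithm.
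- We show that any specified event of the next $k$ symbols can be forecast with risk $O(\sqrt{k/n})$. For $\sqrt n\ll k\ll n$, each such event can therefore be forecast consistently, although the whole block cannot.
- We exhibit progressions whose risk is smaller than $\sqrt{W/n}$ by an arbitrarily large factor. Some loss in the general lower bound is therefore necessary.

Section 2 states the problem and the main theorems. Sections 3 and 4 present the forecast and its guarantees, and Section 5 discusses earlier work and limitations. The proofs follow the references.

## 2 Model, schedules, and main results

Let $T$ have law $\mu$ on the positive integers, with finite mean $m$ and tail $\overline F(a)=\mathbb P(T>a)$. Let $(X_t)_{t\in\mathbb Z}$ be the stationary binary renewal process with this gap law. We put the present at time zero, so the data are $H=(X_{1-n},\dots,X_0)$.

Let $A=\min\{a\ge0:X_{-a}=1\}$ be the age and $\tau=\min\{t\ge1:X_t=1\}$ the next renewal. The equilibrium law gives

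$$
\mathbb P(A=a,\tau=t)=\frac{\mu(a+t)}m,\qquad \pi_a:=\mathbb P(A=a)=\frac{\overline F(a)}m,
$$

and hence

$$
\mathbb P(A=a,\tau>t)=\pi_{a+t},\qquad \mathbb P(A\ge a,\tau=t)=\pi_{a+t-1}\le\frac1{a+t}. \tag{2.1}
$$

The gaps $T_1,T_2,\dots$ read backward from $-A$ are iid with law $\mu$ and independent of $(A,X_1,X_2,\dots)$.

A *schedule* is a set $S=\{s_1<\dots<s_r\}$ of positive integers. Throughout,

$$
k=s_r,\qquad \rho(t)=|S\cap[t,\infty)|,\qquad W=\sum_{s\in S}s=\sum_{t\ge1}\rho(t).
$$

The schedule is a *window* if $S=\{k-r+1,\dots,k\}$. It is *convex* if the spacings $g_i=s_i-s_{i-1}$, with $s_0=0$, are nondecreasing.

A forecast $Q(\cdot\mid H)$ is a law on $\{0,1\}^S$. Define

$$
\mathcal R_n(Q,\mu)=\mathbb E\,D_{\rm KL}\big(P_{X_S\mid H}\,\|\,Q(\cdot\mid H)\big),\qquad
\mathfrak R_n(S)=\inf_Q\sup_{\mu:\,m<\infty}\mathcal R_n(Q,\mu).
$$

Randomization does not help, by convexity. Data processing gives $\mathfrak R_n(S')\le\mathfrak R_n(S)$ for $S'\subseteq S$. We write $d(p\|q)$ for Bernoulli KL divergence and use natural logarithms. The positive constants $c,C$, and those implicit in $\asymp$, are absolute and may change between occurrences.

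**Question 2.1.** Which feature of $S$ determines $\mathfrak R_n(S)$?

**Theorem 2.2 (The sum rule).** *For every schedule and every $n\ge kr$,*

$$
\frac{c}{\log 2k}\sqrt{\frac Wn}\ \le\ \mathfrak R_n(S)\ \le\ C\sqrt{\frac Wn}.
$$

*For windows and convex schedules the logarithm can be omitted, so that*

$$
\mathfrak R_n(S)^2\asymp\frac Wn\asymp\sum_{s\in S}\mathfrak R_n(\{s\})^2 .
$$

*For windows and all $n\ge1$, one has $\min\{1,\mathfrak R_n(S)\}\asymp\min\{1,\sqrt{kr/n}\}$.*

Table 1: Exact orders for $n\ge kr$.

| Schedule | Minimax risk |
|---|---|
| The single date $k$ | $\sqrt{k/n}$ |
| The powers of two up to $k$ | $\sqrt{k/n}$ |
| The squares up to $k$ | $k^{3/4}/\sqrt n$ |
| $\{1,\dots,r-1\}\cup\{k\}$ | $\sqrt{(r^2+k)/n}$ |
| $\{k-r+1,\dots,k\}$ | $\sqrt{kr/n}$ |

The logarithm cannot be replaced by a constant for all schedules.

**Theorem 2.3 (Arithmetic exceptions).** *Fix $r\ge2$ and put $S_{k,g}=\{k-ig:0\le i<r\}$. There is an integer $g\ge1$ such that, for every sufficiently large $k$ and all $n\ge n_0(k,r)$,*

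$$
\mathfrak R_n(S_{k,g})\le C\sqrt{k/n},\qquad \mathfrak R_n(S_{k,g+1})\ge c\sqrt{kr/n}.
$$

**Proof architecture.** The forecast replays past gaps to simulate each conditional probability that it needs. An exact counting identity bounds the total cost of these simulations by the sum of the lead times. The lower bound alternates periodic bursts with long gaps of unknown law. A burst carries information about the end of a long gap forward to distant dates. The exceptional progressions are those on which no short period can separate the dates.

## 3 Construction and forecast algorithm

We first factor the target law using regeneration. Put $O=\{\dots,-1,0\}\cup S$. For $t\ge1$, let

$$
\xi_t=\max\{x\in O:x<t,\ X_x=1\}.
$$

We call $\xi_y$ the *context* of the date $y\in S$. For $x\in O$ with $x<y$, define

$$
\pi_{xy}=\mathbb P(\xi_y=x),\qquad p_{xy}=\mathbb P(\xi_y=x,X_y=1),\qquad h_{xy}=p_{xy}/\pi_{xy}.
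$$

Given all symbols at times in $O$ before $y$, the probability of $X_y=1$ is $h_{\xi_y,y}$. Pairs with $\pi_{xy}=0$ are omitted from all risk sums.

**Trials.** An $(x,y)$-trial starts at position $x$ and adds successive unused gaps from $T_1,T_2,\dots$ until it lands in $O\cup[y,\infty)$. If it lands before $y$, it is void. Otherwise it produces a *label*, equal to one if it lands at $y$ and zero if it overshoots. The next trial starts again at $x$. Each pair $(x,y)$ reads the same gap sequence from its beginning.

Let $Z_i$ be the $i$th label and $\sigma_i$ the total length of the gaps consumed when it is produced, with $\sigma_0=0$. When $\pi_{xy}>0$, the pairs $(Z_i,\sigma_i-\sigma_{i-1})$ are iid and $Z_i\sim\mathrm{Bern}(h_{xy})$.

**A rule for the labels.** For $B>0$ and a binary word $z^i$ containing $j$ ones, set

$$
f_B(z^i)=
\begin{cases}
\dfrac{2i+1}{B^2+(i+1)^2},&j=0,\\[2mm]
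\dfrac j{i+1},&j\ge1.
\end{cases} \tag{3.1}
$$

Fix $0<\theta\le1$. Put $L=\lceil n/2\rceil$, $B_y=\rho(y)/\theta$, and $i(t)=\max\{i:\sigma_i\le t\}$. Our estimate is

$$
\widehat h_{xy}=\frac1L\sum_{t=0}^{L-1}f_{B_y}\big(Z^{i(t)}\big). \tag{3.2}
$$

It is determined by $H$ whenever $A<L$.

**Algorithm Forecast$(H,S,\theta)$.** If $A<L$, process the dates in increasing order. Give $X_y=1$ probability $\widehat h_{xy}$, where $x$ is the context formed by $H$ and the earlier forecast symbols. If $A\ge L$, give each word whose first one is at $y$ mass $\theta^24^{-\rho(y)}$. These masses sum to at most $\theta^2/2$, and the zero word receives the remainder.

For $n\ge W$ we take $\theta=\sqrt{W/n}$. Only $\theta^2$ enters the formulas, so all probabilities are rational. Each estimate (3.2) takes one pass over the data. Evaluating the probability of a word therefore takes $O(nr)$ arithmetic operations on integers of polynomial bit length.

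## 4 Statistical guarantees

The upper bounds hold against an oracle that knows the infinite past. Let

$$
\mathcal L=D_{\rm KL}\big(P_{X_S\mid A}\,\|\,Q(\cdot\mid H)\big).
$$

Since $P_{X_S\mid H}=\mathbb E[P_{X_S\mid A}\mid H]$, convexity gives $\mathcal R_n(Q,\mu)\le\mathbb E\mathcal L$.

**Theorem 4.1 (Upper bound).** *Let $n\ge W$ and $\theta=\sqrt{W/n}$. For every finite-mean $\mu$, the forecast of Section 3 satisfies*

$$
\mathbb E\mathcal L\le C\sqrt{W/n}+C\,\frac Wn\log\log(16r).
$$

*If $n\ge kr$, the second term can be omitted.*

**Proposition 4.2 (Any one event).** *Let $E$ be determined by $X_1,\dots,X_k$, and let $n\ge k$. There is a forecast $\widehat p(H)$ such that, for every finite-mean $\mu$,*

$$
\mathbb E\,d\big(\mathbb P(E\mid A)\,\|\,\widehat p(H)\big)\le C\sqrt{k/n}.
$$

Appendices A and B prove both statements. The main identity is that, if $w_{xy}$ is the expected number of gaps in one $(x,y)$-trial, then

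$$
\sum_{x\in O,\ x<y}(w_{xy}-1)=\big|\{1,\dots,y\}\setminus S\big|. \tag{4.1}
$$

The right side does not depend on $\mu$.

For the lower bounds, fix a period $1\le q\le k$. The *bin* $I_y$ of $y\in S$ is the set of $t\ge1$ for which $y$ is the first element of $S$ in $t,t+q,t+2q,\dots$. The bins are disjoint subsets of $\{1,\dots,k\}$. Also put

$$
\Phi(S)^2=\sum_{i,j=1}^r\min\{g_i,g_j\},
$$

so that $k\le\Phi(S)^2\le kr$.

**Theorem 4.3 (Lower bounds).** *The following hold for every schedule and every $n\ge1$.*

1. *If, for some period, at least $v$ bins have size at least $b>0$, then*
$$\mathfrak R_n(S)\ge c\min\{v\sqrt{b/n},\ vb/k\}.$$
2. *One has*
$$\mathfrak R_n(S)\ge c\min\{\Phi(S)/\sqrt n,\ \Phi(S)^2/(kr)\}.$$

For a window, period $r$ gives $r$ bins of size about $k/r$. For a general schedule, a small prime separates many dates. For a convex schedule, $\Phi(S)^2\ge W$. Appendix C proves Theorem 4.3 and deduces Theorem 2.2. Appendix D proves Theorem 2.3.

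## 5 Related work, scope, and limitations

### 5.1 Renewal prediction and distant targets

Csiszár and Shields [3] found the $\Theta(\sqrt n)$ redundancy of renewal sources, and Flajolet and Szpankowski [6] refined its worst-case version. Han, Jiang, and Wu [9] proved $\mathfrak R_n(\{1\})\asymp n^{-1/2}$, building on the compression method of [8]. The manuscript [12], which prompted our question, attains this rate in $O(n^5)$ operations. Chen and Ma [2] attain it in $O(n^3)$. For $S=\{1\}$, our forecast takes $O(n)$. Morvai and Weiss [11] estimate residual waiting times consistently along stopping times. To our knowledge, the dependence of the minimax risk on a schedule has not been studied.

The single-date rate resembles the cost of delayed feedback found by Weinberger and Ordentlich [13]. Every $k$th symbol of a renewal process again forms a renewal process [10], so [9] gives the rate $\sqrt{k/n}$ against an oracle that sees only this subsequence. That oracle need not know the age, and it is a weaker benchmark than ours. Joint prediction of a batch of symbols has been studied for parametric sources; see Bondaschi and Gastpar [1].

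Several tools are inherited. The average (3.2) is an online-to-batch conversion in the sense of [8, 9, 14], taken over elapsed time. Our prior is a Dirichlet [5] counterpart of the random gap laws in [9, 12], with periodic bursts added. Slowly switching chains are standard hard instances [4, 8]. The choice of a prime uses the counting argument behind Gallagher's larger sieve [7], and Lemma D.1 uses a standard type of Green-function energy estimate.

### 5.2 Scope and limitations

All risks are averaged over stationary histories, and the forecast depends on $S$ and $n$. We have not optimized constants. The bounds describe the regime of small risk and do not give its growth when $W\gg n$.

For general schedules a logarithmic gap remains. Theorem 2.3 shows that an exact formula must depend on the residues of the dates, but it does not identify the largest possible gain.

## A A Bernoulli rule with a random number of labels

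This appendix analyzes one estimate (3.2). The time needed to produce a label may depend on its value.

Put $\psi(z)=\log(1+z^2)$, and note that $\int_0^\infty\psi(1/z)\,dz<4$. We also use the following form of Wald's identity. If $\Delta_i$ are iid positive integers and $N$ is the first index at which their sum reaches or exceeds $L$, then

$$
L\le\mathbb EN\cdot\mathbb E\min\{\Delta_1,L\}\le2L. \tag{A.1}
$$

Indeed, $\sum_{i\le N}\min\{\Delta_i,L\}$ always lies in $[L,2L]$.

**Lemma A.1.** *Let $(Z_i,\Delta_i)$ be iid, with $Z_i\sim\mathrm{Bern}(h)$ and $\Delta_i$ a positive integer. Put $\sigma_i=\Delta_1+\dots+\Delta_i$ and $M=L/\mathbb E\min\{\Delta_1,L\}$. The estimate (3.2) with parameter $B$ satisfies*

$$
\mathbb E\,d(h\|\widehat h)\le\frac{14}M\,\psi(M/B)+8h\,\psi(B/M).
$$

*Proof.* Let $N=\min\{i:\sigma_i\ge L\}$. By (A.1), $M\le\mathbb EN\le2M$. Independence gives $\mathbb P(N>i+j)\le\mathbb P(N>i)\mathbb P(N>j)$. Summing over $i,j\ge0$ yields $\mathbb EN^2\le2(\mathbb EN)^2\le8M^2$.

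Let $P_h$ be the iid Bernoulli law and $Q_B$ the sequential law defined by (3.1). For $i<N$, the prediction $f_B(Z^i)$ occurs at most $\min\{\Delta_{i+1},L\}$ times in (3.2). This bound is independent of the first $i$ pairs. Convexity and the chain rule therefore give

$$
\mathbb E\,d(h\|\widehat h)\le\frac1M\,\mathbb E\sum_{i<N}d\big(h\|f_B(Z^i)\big)=\frac1M\,\mathbb E\log\frac{P_h(Z^N)}{Q_B(Z^N)}. \tag{A.2}
$$

Let $F$ be the index of the first one and $j$ the number of ones in $Z^N$. If $j=0$, then $Q_B(Z^N)=B^2/(B^2+N^2)$. Otherwise, multiplying the factors in (3.1) gives

$$
Q_B(Z^N)=\frac{B^2(2F-1)}{(B^2+(F-1)^2)(B^2+F^2)}\cdot\frac{F}{j\binom Nj}
\ge\frac{B^2F^2}{(B^2+F^2)^2}\cdot\frac1{j\binom Nj}.
$$

Since $P_h(Z^N)\le1/\binom Nj$, in both cases

$$
\log\frac{P_h(Z^N)}{Q_B(Z^N)}\le\psi(N/B)+\log(1+j)+\mathbf 1\{F\le N\}\psi(B/F). \tag{A.3}
$$

Put $z=M/B$ and $\lambda=hM$. Wald's identity gives $\mathbb P(F\le N)\le\mathbb Ej\le2\lambda$. By Jensen's inequality, the first two terms of (A.3) have expectations at most $8\psi(z)$ and $2\log(1+\lambda)$. For the third, use $\psi(B/F)\le\psi(1/z)+2\log_+(M/F)$ and

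$$
\mathbb E\log_+\frac MF\le\int_0^M\min\{1,ht\}\frac{dt}t\le2\log(1+\lambda).
$$

The expectation of (A.3) is thus at most $8\psi(z)+2\lambda\psi(1/z)+6\log(1+\lambda)$. Finally,

$$
\log(1+\lambda)\le\psi(z)+\frac\lambda{1+z^2}\le\psi(z)+\lambda\psi(1/z).
$$

Substitution in (A.2) proves the lemma. □

## B Trial weights and the upper bound

We now sum Lemma A.1 over contexts and dates. Until the proof of Theorem 4.1, $\theta\in(0,1]$ is arbitrary.

Call $(x,y)$ *light* if $x\le0$ and $w_{xy}\le2$, and *heavy* otherwise. Note that $w_{xy}\ge1$ and that $w_{xy}$ is nondecreasing in $y$.

**Lemma B.1 (Trial weights).** *Identity (4.1) holds. For each $y\in S$, the weights of the heavy pairs $(x,y)$ sum to at most $2y$.*

*Proof.* The number of gaps in a trial is one plus the number of intermediate positions it visits. These positions lie in $\{1,\dots,y\}\setminus S$. A trial from $x$ visits such a position $t>x$ with probability

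$$
\mathbb P(X_t=1,\ \xi_t=x\mid X_x=1)=m\,\mathbb P(X_t=1,\ \xi_t=x).
$$

The sum over $x$ is $m\,\mathbb P(X_t=1)=1$. Summing over $t$ proves (4.1). The heavy weights sum to at most $2\sum_x(w_{xy}-1)+|S\cap[1,y)|\le2y$. □

Let $M_{xy}$ be the quantity $M$ of Lemma A.1 for the pair $(x,y)$, and put $\overline m=\mathbb E\min\{T,L\}$. A trial produces a label with probability $m\pi_{xy}$. By Wald's identity, one label consumes $w_{xy}/(m\pi_{xy})$ gaps on average. A second application gives $\mathbb E\min\{\sigma_1,L\}\le\overline m\,w_{xy}/(m\pi_{xy})$. Hence

$$
M_{xy}\ge\max\Big\{1,\frac{Lm\pi_{xy}}{\overline m\,w_{xy}}\Big\}\ge\frac{L\pi_{xy}}{w_{xy}}. \tag{B.1}
$$

The next lemma controls the second term of Lemma A.1. Its proof shows that few ones occur in poorly sampled contexts.

**Lemma B.2 (Rare contexts).** *One has*

$$
\sum_{x,y}p_{xy}\,\psi(B_y/M_{xy})\le\frac{128W}{\theta n}.
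$$

*Proof.* We first show that, for $\ell\in S$ and $\delta>0$,

$$
\sum_{y\le\ell}\sum_xp_{xy}\mathbf 1\{\pi_{xy}\le\delta w_{xy}\}\le4\delta\ell. \tag{B.2}
$$

For every $\gamma>0$,

$$
p_{xy}\mathbf 1\{\pi_{xy}\le\gamma\}\le\min\{\pi_{xy},\gamma\}-\min\{\pi_{xy}-p_{xy},\gamma\}.
$$

If $y'$ is the next date after $y$, then $\pi_{xy'}=\pi_{xy}-p_{xy}$. The right side therefore telescopes in $y$.

When $(x,\ell)$ is heavy, take $\gamma=\delta w_{x\ell}$. This $x$ contributes at most $\gamma$ to (B.2), and Lemma B.1 bounds the total by $2\delta\ell$.

When $(x,\ell)$ is light, write $x=-a$ and take $\gamma=2\delta$. We have $\pi_{x,s_1}=\pi_a$, and (2.1) gives $\pi_{x\ell}-p_{x\ell}\ge\pi_{a+\ell}$. These contexts contribute at most

$$
\sum_{a\ge0}\big(\min\{\pi_a,2\delta\}-\min\{\pi_{a+\ell},2\delta\}\big)\le2\delta\ell.
$$

This proves (B.2).

For $2^j\le r$, let $\ell_j$ be the date with $\rho(\ell_j)=2^j$. Since $\ell_j=|\{t\ge1:\rho(t)\ge2^j\}|$, we have $\sum_j2^j\ell_j\le2W$. Apply (B.2) to each group $2^j\le\rho(y)<2^{j+1}$, with $\ell=\ell_j$ and $\delta=2^{j+1}\varepsilon$. Summing gives

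$$
\sum_{x,y}p_{xy}\mathbf 1\Big\{\frac{\pi_{xy}}{w_{xy}\rho(y)}\le\varepsilon\Big\}\le16W\varepsilon
\qquad(\varepsilon>0).
$$

The function $\varepsilon\mapsto\psi(1/(\theta L\varepsilon))$ is decreasing. By (B.1) and integration over its level sets, the sum in the lemma is at most

$$
16W\int_0^\infty\psi\Big(\frac1{\theta L\varepsilon}\Big)d\varepsilon\le\frac{64W}{\theta L}\le\frac{128W}{\theta n}.\qquad\square
$$

The first term of Lemma A.1 gives the smoothing cost

$$
e_{xy}=\frac{\pi_{xy}}{M_{xy}}\,\psi(M_{xy}/B_y).
$$

**Lemma B.3 (Smoothing cost).** *The sum of $e_{xy}$ over all light pairs is at most $24\theta$. For fixed $y$, any set of contexts of total weight at most $V$ satisfies*

$$
\sum_xe_{xy}\le\frac{4V}n\log\Big(1+\frac{n\theta}{2V\rho(y)}\Big). \tag{B.3}
$$

*Proof.* Let $(-a,y)$ be light, and put $U_a=\max\{1,L\overline F(a)/\overline m\}$. By (B.1),

$$
\frac{\pi_{-a,y}}{M_{-a,y}}\le\min\Big\{\pi_a,\frac{2\overline m}{Lm}\Big\}\le\frac{2\pi_a}{U_a}.
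$$

Every labelled trial from $-a$ begins with a gap longer than $a$. By (A.1) and Wald's identity, the expected number of such gaps starting before elapsed time $L$ is at most $2L\overline F(a)/\overline m$. With $N$ as in Lemma A.1, it follows that

$$
M_{-a,y}\le\mathbb EN\le1+2L\overline F(a)/\overline m\le3U_a.
$$

The ranks $\rho(y)$ are distinct, so the light pairs with context $-a$ cost at most

$$
\frac{2\pi_a}{U_a}\sum_{j\ge1}\psi(3\theta U_a/j)\le24\theta\pi_a.
$$

Summing over $a$ proves the first assertion.

For the second, use $\psi(z)\le2\log(1+z)$, the monotonicity of $\log(1+z)/z$, and (B.1) to obtain

$$
e_{xy}\le\frac{2w_{xy}}L\log\Big(1+\frac{L\pi_{xy}}{w_{xy}B_y}\Big).
$$

Now apply Jensen's inequality with weights proportional to $w_{xy}$. Since $\sum_x\pi_{xy}\le1$, $L\ge n/2$, and $v\log(1+b/v)$ increases in $v$, we obtain (B.3). □

The estimates $\widehat h_{xy}$ are independent of $(A,X_S)$. For $1\le a_0\le L$, the KL chain rule and Lemmas A.1 and B.2 give

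$$
\mathbb E[\mathcal L;A<a_0]\le\sum_y\sum_{x>-a_0}\pi_{xy}\,\mathbb E\,d(h_{xy}\|\widehat h_{xy})
\le14\sum_y\sum_{x>-a_0}e_{xy}+\frac{1024W}{\theta n}. \tag{B.4}
$$

*Proof of Theorem 4.1.* Take $\theta=\sqrt{W/n}$ and put $\Lambda=W^{-1/2}\sum_{y\in S}\sqrt{y/\rho(y)}$. Apply (B.3) to the heavy pairs with $V=2y$. Then use $\log(1+z)\le2\log(1+\sqrt z)$ and Jensen's inequality with weights $y/W$:

$$
\sum_{\text{heavy}}e_{xy}\le\sum_y\frac{8y}n\log\Big(1+\frac{n\theta}{4y\rho(y)}\Big)
\le16\theta^2\log\Big(1+\frac\Lambda{\sqrt\theta}\Big).
$$

Since $\theta\le1$, Lemma B.3 and (B.4) yield

$$
\mathbb E[\mathcal L;A<L]\le C\theta+C\theta^2\log(1+\Lambda).
$$

On $\{A\ge L\}$, bound KL divergence by cross-entropy. The zero word costs at most $\theta^2$. A nonzero word with $\tau=t$ costs at most $\log\theta^{-2}+\rho(t)\log4$. By (2.1),

$$
\mathbb E[\mathcal L;A\ge L]\le\theta^2+\frac2n\big(k\log\theta^{-2}+W\log4\big)\le C\theta.
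$$

Cauchy–Schwarz gives $\Lambda^2\le1+\log r$, which proves the first claim. Also $\Lambda\le2\sqrt{kr/W}$. If $n\ge kr$, then $\theta^2\log(1+\Lambda)\le\theta^2\Lambda\le2\theta$, which proves the second. □

*Proof of Proposition 4.2.* Replacing $E$ by its complement if necessary, assume that $E$ fails on the zero word. Use the trials for $S=\{k\}$. A nonvoid trial from $-a$ traces out a word on $\{1,\dots,k\}$ with the law of $X_1^k$ given $A=a$. Take as its label the indicator of $E$ on this word.

The weights and durations are unchanged, and $\pi_{-a,k}=\pi_a$. Redefine $p_{-a,k}=\mathbb P(A=a,E)$. With only one date, Lemma B.2 needs only $\pi_a-p_{-a,k}\ge\pi_{a+k}$, which holds because $E$ implies $\tau\le k$. The same implication justifies the bound on $\{A\ge L\}$, where we forecast $k/(4n)$. The proof of Theorem 4.1 therefore applies with $r=1$ and $W=k$. □

## C Lower bounds from periodic bursts

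We first reduce the lower bound to counting pairs of ages and dates. We then choose priors that make this count large.

Fix a period $q\le k\le n$ and its bins. Let $\alpha$ be a nonzero, finitely supported nonnegative measure on $\{k+1,k+2,\dots\}$, and put $\overline\alpha=\sum_dd\,\alpha(d)$. Call $(a,y)$ *good* if

$$
q\le a<n,\qquad 1\le\alpha(a+I_y)\le\tfrac12\alpha((a,\infty)).
$$

**Lemma C.1 (Counting good pairs).** *If there are $G$ good pairs, then*

$$
\mathfrak R_n(S)\ge\frac G{108(n+2\overline\alpha)}.
$$

*Proof.* Put $\eta=n/(n+2\overline\alpha)$, $\alpha_0=\eta\sum_d\alpha(d)$, and $\varepsilon=q\alpha_0/n$. Draw $\nu\sim\mathrm{Dirichlet}(\eta\alpha)$ and set

$$
\mu=(1-\varepsilon)\delta_q+\varepsilon\nu.
$$

Because $k\alpha_0\le\eta\overline\alpha\le n/2$, we have $\varepsilon k/q\le1/2$ and $\mathbb Em\le3q/2$. For any forecast,

$$
\sup_\mu\mathcal R_n\ge\frac{\mathbb E[m\mathcal R_n]}{\mathbb Em}\ge\frac2{3q}\,\mathbb E[m\mathcal R_n]. \tag{C.1}
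$$

For $q\le a<n$, the age $a$ is visible in $H$, and $m\pi_a=\varepsilon\nu((a,\infty))$. Let $J$ be the first date in $S$ carrying a one, or $\infty$ if there is none. After time $\tau$, renewals occur at spacing $q$ until a long gap jumps beyond $k$. Thus $J=y$ exactly when $\tau\in I_y$ and the next $(y-\tau)/q$ gaps equal $q$. For a good pair, this gives

$$
\mathbb P(J=y\mid A=a)=V\gamma,
$$

where

$$
V=\frac{\nu(a+I_y)}{\nu((a,\infty))},\qquad
\gamma=\sum_{t\in I_y}\frac{\nu(a+t)}{\nu(a+I_y)}(1-\varepsilon)^{(y-t)/q}\in[\tfrac12,1].
$$

Reveal $\mathcal D=(T_1,\dots,T_{\lceil n/q\rceil})$. Together with the age, it determines $H$. Let $Q_{ay}(\mathcal D)$ be the forecast probability of $J=y$ at age $a$, and put $\ell(p,p')=p\log(p/p')-p+p'\ge0$. Data processing gives

$$
\mathbb E[m\mathcal R_n]\ge\varepsilon\sum_{(a,y)\text{ good}}\mathbb E\Big[\nu((a,\infty))\,\ell\big(V\gamma,Q_{ay}(\mathcal D)\big)\Big]. \tag{C.2}
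$$

Given $\mathcal D$, the law of $\nu$ is Dirichlet with parameter $\beta$, obtained by adding the long-gap counts to $\eta\alpha$. Fix a good pair, and let $\beta_1,\beta_2,\beta_3$ be the $\beta$-masses of $a+I_y$, of $(a,\infty)$, and of the whole support. The gamma representation of the Dirichlet law shows that $\nu((a,\infty))$, $V$, and $\gamma$ are conditionally independent. The first has mean $\beta_2/\beta_3$, and $V\sim\mathrm{Beta}(\beta_1,\beta_2-\beta_1)$.

The conditional expectation of $\ell(V,p)$ is minimized at $p=\beta_1/\beta_2$. The standard logarithmic moment of a beta law gives

$$
\min_p\mathbb E[\ell(V,p)\mid\mathcal D]=\frac{\beta_1}{\beta_2}\int_{\beta_1}^{\beta_2}\Big(\frac1z-\sum_{i\ge1}\frac1{(z+i)^2}\Big)dz.
$$

By convexity, the series is at most $1/(z+\frac12)$. Since $z\ge\beta_1\ge\eta$, the integrand is at least $\eta/(3z^2)$. The minimum is therefore at least $\eta U/(3\beta_2)$, where $U=1-\beta_1/\beta_2$.

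Using $\ell(V\gamma,p)=\gamma\,\ell(V,p/\gamma)$ and conditional independence, each expectation on the right of (C.2) is at least $\frac\eta6\mathbb E[U/\beta_3]$. Goodness gives $\mathbb EU=1-\mathbb EV\ge1/2$. Also $\mathbb E\beta_3=\alpha_0+\varepsilon\lceil n/q\rceil\le3\alpha_0$. By Cauchy–Schwarz and $\sqrt U\ge U$,

$$
\mathbb E\frac U{\beta_3}\ge\frac{(\mathbb E\sqrt U)^2}{\mathbb E\beta_3}\ge\frac1{12\alpha_0}.
$$

Hence $\mathbb E[m\mathcal R_n]\ge Gq\eta/(72n)$, and (C.1) finishes the proof. □

*Proof of Theorem 4.3.* Both minima in the statement are at most one. Suppose first that $k>n/100$. Compare the all-one process with the stationary two-state chain that switches with probability $1/(2n)$. Both are finite-mean renewal processes, and both give $H=1^n$ probability at least $1/4$. On this history, their probabilities of $X_k=0$ are zero and

$$
\tfrac12\big(1-(1-1/n)^k\big)\ge\tfrac12(1-e^{-1/100}).
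$$

Pinsker's inequality gives $\mathfrak R_n(S)\ge c$. We may therefore assume $k\le n/100$.

*Part 1.* Put $D=\max\{k,\lceil\sqrt{nb}\rceil\}$. Since $b\le k$, we have $k+D\le n$. Let $\alpha(d)=1/b$ for $k<d\le3k+D$. If $k\le a<k+D$ and $|I_y|\ge b$, then

$$
1\le\alpha(a+I_y)\le k/b\le\tfrac12\alpha((a,\infty)).
$$

Thus $G\ge vD$. Also $\overline\alpha\le16D^2/b$ and $n\le D^2/b$. Lemma C.1 gives $\mathfrak R_n(S)\ge c\,vb/D$, as required.

*Part 2.* Use $q=1$, whose bins are the intervals $(s_{i-1},s_i]$. Let $r_j$ count the spacings in $[2^j,2^{j+1})$, and put

$$
\Sigma=\sum_{i\le j}2^ir_ir_j,\qquad \Psi=\sum_j2^jr_j^2.
$$

Then $\Sigma\le\Phi^2\le4\Sigma$. Cauchy–Schwarz, applied for each value of $j-i$, gives $\Sigma\le\Psi/(1-2^{-1/2})$. Hence $\Psi\ge\Phi^2/14$.

Let $\kappa=\lceil\sqrt n/\Phi\rceil$. Starting at $k+1$, lay down consecutive integer intervals of lengths $D_j=8\kappa2^jr_j$ in increasing order of $j$. Give each point of the $j$th interval $\alpha$-mass $2^{-j}$. Since $\Phi^2\ge k$, the support ends by

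$$
k+8\kappa k\le9k+8\sqrt{nk}<n.
$$

A bin with size in $[2^j,2^{j+1})$ has at least $D_j/4$ translates inside the first half of the $j$th interval. Each is a translate by some $1\le a<n$ and has mass in $[1,2)$. The second half has mass at least four, so these pairs are good. Consequently,

$$
G\ge2\kappa\Psi\ge\kappa\Phi^2/7,\qquad
\overline\alpha\le\sum_j8\kappa r_j\Big(k+\sum_{i\le j}D_i\Big)\le8\kappa kr+64\kappa^2\Phi^2.
$$

As $n\le\kappa^2\Phi^2$, Lemma C.1 gives $\mathfrak R_n(S)\ge c\min\{\Phi^2/(kr),1/\kappa\}$. Finally, $1/\kappa\ge\frac12\min\{1,\Phi/\sqrt n\}$. □

*Proof of Theorem 2.2.* Theorem 4.1 supplies the upper bound. We prove the three lower bounds in turn.

*Windows.* With $q=r$, every bin has size $\lceil y/r\rceil\ge\lfloor k/r\rfloor\ge k/(2r)$. Part 1 of Theorem 4.3 gives $\mathfrak R_n(S)\ge c\min\{1,\sqrt{kr/n}\}$ for all $n$. Since $kr/2\le W\le kr$, both window assertions follow.

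*Convex schedules.* Here $\Phi(S)^2\ge\sum_j\sum_{i\le j}g_i=W$. Put $\theta=\sqrt{W/n}\le1$. Let $S_2$ consist of the last $\lceil\theta r\rceil$ dates, and let $S_1=S\setminus S_2$. Using $kr\le n$,

$$
|S_2|\max S_2\le\theta n+k\le2W/\theta.
$$

If $S_1$ is nonempty, then $\max S_1\le W/|S_2|$, so $|S_1|\max S_1\le W/\theta$.

The number $\Phi(S)$ is the $\ell^2$ norm of the sequence $(|\{i:g_i\ge t\}|)_{t\ge1}$. Splitting $S$ changes only the first spacing of $S_2$, which cannot decrease. Thus $\Phi(S)\le\Phi(S_1)+\Phi(S_2)$, with $\Phi(\varnothing)=0$. One part has $\Phi^2\ge W/4$. Applying part 2 of Theorem 4.3 to it gives $\mathfrak R_n(S)\ge c\theta$.

*General schedules.* Dates at most $k/(2r)$ contribute at most $W/2$ to the sum $W$. Split the remaining dates into dyadic intervals. One of the resulting sets $S'$, with size $r'$ and maximum $k'$, satisfies

$$
S'\subset(k'/2,k'],\qquad k'r'\ge cW/\log2r.
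$$

Chebyshev's bound states that $\sum_{p\le P}\log p\ge cP$ for $P\ge2$, where the sum is over primes. Choose $P=Cr'\log2k$ so that this sum is at least $r'\log2k$. The logarithms of the primes dividing a nonzero difference of dates sum to at most $\log k$. Averaging with weights $\log p$, we find a prime $q\le P$ modulo which at most $r'/2$ pairs of dates in $S'$ agree.

The set $S'$ therefore occupies at least $r'/2$ residue classes. The first date in each class has a bin, relative to $S'$, of size at least $b=k'/(2P)$. If $q>k'$, then $b<1$ and period one gives the same conclusion. Part 1 of Theorem 4.3 yields

$$
\mathfrak R_n(S)\ge c\min\Big\{\sqrt{\frac{k'r'}{n\log2k}},\ \frac1{\log2k}\Big\}
\ge\frac c{\log2k}\min\Big\{1,\sqrt{\frac Wn}\Big\}.\qquad\square
$$

## D Progressions that hide the phase

We show that, for a highly divisible spacing, the pattern of ones on a distant progression carries little information about the time of the next renewal. It can then be learned once for all large ages.

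Let $u(t)=\mathbb P(X_t=1\mid X_0=1)$ for $t\ge0$, and put $u(t)=0$ for $t<0$.

**Lemma D.1.** *Let $b\le k$ be a positive integer and $g=b!$. For every $\mu$ and every $y\in S_{k,g}$,*

$$
\sum_{t=1}^k|u(y-t)-u(k-t)|\le\max\big\{2rg\sqrt{bk},\ 8k/b\big\}.
$$

*Proof.* If $\mathbb P(T>b)\ge1/2$, then $\mathbb E\min\{T,k\}\ge b/2$. By (A.1), $\sum_{t<k}u(t)\le4k/b$, and the claim follows.

Otherwise $\mu(d)\ge1/(2b)$ for some $d\le b$. For $|z|<1$, write $\varphi(z)=\mathbb Ez^T$ and $U(z)=\sum_tu(t)z^t=1/(1-\varphi(z))$. Then

$$
\operatorname{Re}U=|U|^2\operatorname{Re}(1-\varphi)\ge|U|^2\mu(d)\operatorname{Re}(1-z^d)\ge\tfrac12\mu(d)\,|(1-z^d)U|^2.
$$

The mean of $\operatorname{Re}U$ on a circle about zero is one. Parseval's identity, with the radius increasing to one, gives

$$
\sum_t\big(u(t)-u(t-d)\big)^2\le2/\mu(d)\le4b.
$$

Since $d$ divides $g$, the shift by $k-y$ consists of at most $rg$ shifts by $d$. The triangle inequality in $\ell^2$ and Cauchy–Schwarz give the bound $2rg\sqrt{bk}$. □

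Let $S=S_{k,g}$ and $E=\{X_S\ne0\}$. On the nonzero words, define

$$
K_t(z)=\mathbb P(X_S=z\mid\tau=t),\qquad \Gamma_\mu(z)=\mathbb P(X_S=z\mid E).
$$

All norms below are $\ell^1$ norms.

**Lemma D.2.** *Fix $r$ and $\delta>0$. For all sufficiently large $b$, with $g=b!$, and then all sufficiently large $k$, every finite-mean $\mu$ satisfies*

$$
\sum_{t=1}^k\big\|K_t-\|K_t\|\,\Gamma_\mu\big\|\le\delta^2k. \tag{D.1}
$$

*Moreover, there is an integer $j$, independent of $\mu$, such that the empirical law $\widehat\mu$ of $j$ iid gaps satisfies $\mathbb E\|\Gamma_{\widehat\mu}-\Gamma_\mu\|\le\delta^2$.*

*Proof.* For nonempty $V\subseteq S$, let $c_V\in[0,1]$ be the product of $u$ over the successive differences of $V$. Given $\tau=t$, all symbols in $V$ equal one with probability $u(\min V-t)c_V$. Under stationarity, this probability is $c_V/m$.

Inclusion–exclusion therefore gives vectors $v_y$, independent of $t$, such that

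$$
K_t=\sum_{y\in S}u(y-t)v_y,\qquad \sum_y\|v_y\|\le3^r,\qquad v:=\sum_yv_y=m\,\mathbb P(E)\,\Gamma_\mu.
$$

Since $v$ is a positive multiple of $\Gamma_\mu$,

$$
\big\|K_t-\|K_t\|\Gamma_\mu\big\|\le2\|K_t-u(k-t)v\|\le2\cdot3^r\sum_y|u(y-t)-u(k-t)|.
$$

Lemma D.1 now gives (D.1).

The vector $v$ is polynomial in $\mu(1),\dots,\mu(rg)$, and $\|v\|\ge m\,\mathbb P(X_k=1)=1$. Thus $\Gamma_\mu=v/\|v\|$ is Lipschitz in these finitely many coordinates. Their empirical estimates have variance at most $1/j$, which proves the last assertion. □

*Proof of Theorem 2.3.* Choose $\eta>0$ and then $\delta\in(0,1/2)$ so that

$$
56r\eta\log(1+\eta^{-2})+1024r\eta\le1,\qquad 2^{r+2}\delta\le\eta.
$$

Take $b\ge r$, $g=b!$, $k$, and $j$ as in Lemma D.2, with $k\ge2r(g+1)$.

Since $g+1\equiv1\pmod r$, the dates of $S_{k,g+1}$ are distinct modulo $r$. Their bins for period $r$ have size at least $k/(2r)$. Theorem 4.3 gives the asserted lower bound when $n\ge kr$.

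For $S=S_{k,g}$, let $n\to\infty$ and put $a_0=\lceil\eta\sqrt{nk}\rceil$. Eventually $a_0\le L$. All error terms below are uniform in $\mu$.

*Small ages.* If $A<a_0$, use the forecast of Section 3 with $\theta=\eta^{-1}\sqrt{k/n}$. By (4.1), the contexts $x>-a_0$ have total weight at most $a_0+k$ for each date. Equations (B.3) and (B.4), together with $W\le kr$ and the choice of $\eta$, give

$$
\mathbb E[\mathcal L;A<a_0]\le(1+o(1))\sqrt{k/n}.
$$

*Large ages.* If $A\ge a_0$, forecast $E$ by Proposition 4.2, at cost at most $C\sqrt{k/n}$. Conditional on $E$, use

$$
\widetilde\Gamma=(1-\delta)\Gamma_{\widehat\mu}+\delta\,\mathrm{Unif},
$$

where $\widehat\mu$ is the empirical law of $T_1,\dots,T_j$ and $\mathrm{Unif}$ is uniform on the nonzero words.

If $A\ge L$ or $T_1+\dots+T_j\ge L$, use $\mathrm{Unif}$ instead, so that the forecast depends only on $H$. By (2.1), independence, and Markov's inequality, this exception occurs together with $E$ with probability at most

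$$
\frac kL+\frac{jm}L\cdot\frac rm=\frac{k+jr}L.
$$

Its conditional loss is at most $r\log2$, so it contributes $o(n^{-1/2})$.

Let $P_a$ be the law of $X_S$ given $A=a$ and $E$. Comparing $\widetilde\Gamma$ with $(1-\delta)P_a+\delta\,\mathrm{Unif}$ gives

$$
D_{\rm KL}(P_a\|\widetilde\Gamma)\le2\delta+\frac{2^r}\delta\|P_a-\Gamma_{\widehat\mu}\|.
$$

Now $\mathbb P(A=a,E)P_a=\sum_{t=1}^k\mu(a+t)K_t/m$. Hence (2.1) and (D.1) imply

$$
\mathbb P(A\ge a_0,E)\le\frac k{a_0},\qquad
\sum_{a\ge a_0}\mathbb P(A=a,E)\,\|P_a-\Gamma_\mu\|\le\frac{\delta^2k}{a_0}.
$$

Combining these bounds with the last assertion of Lemma D.2,

$$
\sum_{a\ge a_0}\mathbb P(A=a,E)\,\mathbb E D_{\rm KL}(P_a\|\widetilde\Gamma)
\le\frac k{a_0}\big(2\delta+2^{r+1}\delta\big)\le\sqrt{k/n}.
$$

By the KL chain rule, the total risk is at most $(C+2+o(1))\sqrt{k/n}$, where $C$ is the absolute constant of Proposition 4.2. This proves the upper bound. □
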